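# Labeled Natural Deduction Systems for All Extensions of the Linear Tense Logic *Kl*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a labeled natural deduction system for every normal extension of the linear tense logic $Kl$, including the Kripke-incomplete ones. It extends the base system of Viganò and Volpe by rules that mention no temporal operator, and finitely many rules suffice exactly when the logic is finitely axiomatizable. Each system is sound and complete for the models of its logic. When the assumptions and the conclusion contain no relational quantifiers, every consequence has a normal derivation with the subformula property. We give explicit systems for finite consequence over the natural numbers, the integers and the reals. We also show that the result does not extend to the operator *next*: no finite set of valid first-order rules gives $LTL$ a complete system with this subformula property.

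## 1 Introduction

Adding an axiom to a Hilbert system is easy. Adding it to a Gentzen-style system usually destroys the subformula property, since a proof may need instances of the axiom that are unrelated to its conclusion. Labeling avoids this difficulty when the axiom corresponds to a first-order condition on frames. One writes $x:A$ for "$A$ holds at $x$", and replaces the axiom by a statement about the order of the labels.

Viganò and Volpe [19] follow this method for the tense logic $Kl$ of linear orders, and for its extensions by endpoints, unboundedness, density and discreteness. They obtain soundness, completeness, normal forms and a subformula property. They leave out second-order conditions such as continuity, for which they expect a higher-order relational language to be needed. There are also extensions of $Kl$ that no condition on frames captures, because they are Kripke incomplete [18].

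We treat all extensions of $Kl$, with the same labeled and relational languages and the same rules for the operators. Our additional rules say that the truth values of some formulas cannot be arranged along the time line in a given *pattern*. For example, one rule says that the truth set of a formula is not the lower half of a gap. Such rules may discharge assumed rules as well as formulas, in the manner of Schroeder-Heister [15].

The main difficulty is to reconcile finiteness with the subformula property. A single rule inspects a fixed number of formulas, while the conclusion may have arbitrarily many subformulas. We show that, for a finitely axiomatizable logic, it is enough to inspect boundedly many subformulas at a time.

The paper is organized as follows. Section 2 fixes syntax and semantics. Section 3 defines a sound and complete system $\mathcal N(L)$ for each extension $L$ of $Kl$, which is finite when $L$ is finitely axiomatizable. Section 4 proves the existence of normal derivations and, for assumptions and conclusions without relational quantifiers, the subformula property. Section 5 gives explicit systems for six classes of orders that are not first-order definable. Section 6 proves the negative result for $LTL$, and Section 7 discusses related work. The longer proofs are in the appendix.

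## 2 Linear tense logics

### 2.1 Syntax

**Definition 1.** Fix countably infinite sets of propositional variables $p$ and labels $x,y,\dots$. *Formulas* and *relational formulas* (rwffs) are given by
$$A::=p\mid\bot\mid A\supset A\mid \mathsf GA\mid \mathsf HA,\qquad \rho::=x<y\mid x=y\mid\emptyset\mid\rho\sqsupset\rho\mid\forall x.\rho .$$
A *labeled formula* (lwff) has the form $x:A$. A *context* $(\Gamma,\Delta)$ consists of a set of lwffs and a set of rwffs.

Here $\emptyset$ is the relational falsum. We write ${\sim}A$ for $A\supset\bot$, $\neg\rho$ for $\rho\sqsupset\emptyset$, $\mathsf F$ for ${\sim}\mathsf G{\sim}$ and $\mathsf P$ for ${\sim}\mathsf H{\sim}$. The letters $\varphi,\psi$ range over lwffs and rwffs, and bound labels may be renamed.

A set of formulas is *closed* if it contains $\bot$ and is closed under subformulas. We write $\mathrm{Sub}(\cdot)$ for the least closed set containing the given formulas, ignoring labels and rwffs.

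### 2.2 Semantics

**Definition 2.** A *model* $\mathcal M$ is a nonempty strict linear order with a valuation. The formula $\mathsf GA$ holds at a point if $A$ holds at all later points, and $\mathsf HA$ holds if $A$ holds at all earlier points. Under an interpretation $\lambda$ of labels as points, $x:A$ is true if $A$ holds at $\lambda(x)$. Rwffs have their ordinary first-order meaning.

### 2.3 Extensions of *Kl*

**Definition 3.** $Kl$ is the set of formulas true everywhere in every model. A *logic* is a set $L\supseteq Kl$ closed under substitution, modus ponens, and necessitation for $\mathsf G$ and $\mathsf H$. The least logic containing $\alpha$ is $Kl\oplus\alpha$, and logics of this form are *finitely axiomatizable*. An *$L$-model* is a model in which all formulas of $L$ hold everywhere. We write $\Gamma,\Delta\models_L\varphi$ for consequence over all $L$-models and interpretations.

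Every logic is determined by its models. Indeed, if $A\notin L$, then every finite subset of $L\cup\{{\sim}A\}$ is satisfiable. By first-order compactness the whole set holds at a point of some model, and by necessitation this is an $L$-model.

## 3 A labeled natural deduction system for each logic

We first recall the system $\mathcal N(Kl)$ of [19]. We write $[\Theta]\,\psi$ for a premise $\psi$ in whose derivation the assumptions $\Theta$ may be discharged. The labeled rules are
$$\frac{[x:{\sim}A]\ y:\bot}{x:A}\,RAA_\bot\qquad\frac{[x:A]\ x:B}{x:A\supset B}\,{\supset}I\qquad\frac{x:A\supset B\quad x:A}{x:B}\,{\supset}E$$
$$\frac{[x<y]\ y:A}{x:\mathsf GA}\,\mathsf GI\ \ (y\text{ fresh})\qquad\frac{x:\mathsf GA\quad x<y}{y:A}\,\mathsf GE,$$
together with the mirror images $\mathsf HI$ and $\mathsf HE$.

The relational rules are the classical rules $RAA_\emptyset$, ${\sqsupset}I$, ${\sqsupset}E$, $\forall I$ and $\forall E$. There are axioms stating that $=$ is reflexive and that $<$ is a strict linear order. The rule $\mathit{mon}$ uses a premise $x=y$ to replace any chosen free occurrences of $x$ by $y$. Finally, $\mathit{uf}1$ infers $\emptyset$ from $x:\bot$, and $\mathit{uf}2$ infers $x:\bot$ from $\emptyset$.

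A tuple $\bar A=(A_1,\dots,A_k)$ gives each point of a model a *color* $t\in\{0,1\}^k$, namely its vector of truth values. We write $x:\bar A^t$ for the list of lwffs containing $x:A_i$ when $t_i=1$ and $x:{\sim}A_i$ when $t_i=0$. A word *occurs* in a colored order if it is the sequence of colors of some points $w_1<\dots<w_j$, not necessarily adjacent.

**Definition 4.** A *pattern* is a tuple $\pi=(k,u,N,D^+,D^-)$, where $k\ge1$, $u$ is a nonempty word over $\{0,1\}^k$, $N$ is a set of such words of length 1 or 2, and $D^+,D^-$ are sets of pairs of colors. Its *size* is $\max(k,|u|)$. A tuple $\bar A$ *realizes* $\pi$ in $\mathcal M$ if:

1. $u$ occurs;
2. no word of $N$ occurs;
3. for $(s,t)\in D^+$, each point of color $s$ has a later point of color $t$;
4. for $(s,t)\in D^-$, each point of color $s$ has an earlier point of color $t$.

The model $\mathcal M$ *avoids* a set $R$ of patterns *over* $\Sigma$ if no tuple from $\Sigma$ realizes a member of $R$ in $\mathcal M$.

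We use two kinds of *assumed rule*. The assumption $y\triangleright\bar A^t$ permits, for any label $v$, the inference of $\emptyset$ from $y<v$ and $v:\bar A^t$. The assumption $y\triangleleft\bar A^t$ is the same with $v<y$. They are true when no later (respectively, earlier) point has color $t$. In all freshness conditions, an undischarged assumed rule counts as an open assumption with free label $y$.

**Definition 5.** Let $u=u_1\cdots u_j$. The *rule of $\pi$*, at a tuple $\bar A$, has conclusion $\emptyset$ and the following premises:

1. all the formulas $x_1:\bar A^{u_1},\dots,x_j:\bar A^{u_j}$ and $x_1<x_2,\dots,x_{j-1}<x_j$;
2. $[y:\bar A^s]\ \emptyset$ for each one-letter word $s\in N$, and $[y:\bar A^s,\ y<z,\ z:\bar A^t]\ \emptyset$ for each two-letter word $st\in N$;
3. $[y:\bar A^s,\ y\triangleright\bar A^t]\ \emptyset$ for each $(s,t)\in D^+$;
4. $[y:\bar A^s,\ y\triangleleft\bar A^t]\ \emptyset$ for each $(s,t)\in D^-$.

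In each premise of kinds 2–4, the labels $y,z$ are distinct and are not free in any other open assumption of that premise.

We write $\mathcal N(Kl)+R$ for the extension of $\mathcal N(Kl)$ by the rules of the patterns in $R$. In a derivation from a context, all assumed rules must be discharged.

**Definition 6.** A pattern is *$L$-forbidden* if no tuple of formulas realizes it in any $L$-model. If $L=Kl\oplus\alpha$, let $R_L$ be the finite set of $L$-forbidden patterns of size at most $m(\alpha)$, where $m(\alpha)$ is the explicit number given in Appendix A.3. If $L$ is not finitely axiomatizable, let $R_L$ consist of all $L$-forbidden patterns. Put $\mathcal N(L)=\mathcal N(Kl)+R_L$, and write $\vdash_L$ for derivability in it.

**Theorem 7 (Soundness and completeness).** *Let $L$ be any logic.*

1. *For every context and every $\varphi$, we have $\Gamma,\Delta\vdash_L\varphi$ iff $\Gamma,\Delta\models_L\varphi$. In particular, $\vdash_L x:A$ iff $A\in L$.*
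2. *There is a finite $R$ such that $\mathcal N(Kl)+R$ proves $x:A$ exactly for $A\in L$ if and only if $L$ is finitely axiomatizable.*

The proof is in Appendix A.4.

## 4 Normalization

### 4.1 Normal derivations

**Definition 8.** Following [13], a derivation is *normal* if $RAA_\bot$, $RAA_\emptyset$ and $\mathit{mon}$ have only atomic conclusions, and no conclusion of an introduction rule is the major premise of an elimination rule.

Let $\Sigma\supseteq\mathrm{Sub}(\Gamma,\varphi)$ be closed. A derivation of $\varphi$ from $(\Gamma,\Delta)$ is a *$\Sigma$-derivation* if:

1. every lwff in it is $x:B$ or $x:{\sim}B$ with $B\in\Sigma$;
2. all its pattern rules and assumed rules use tuples from $\Sigma$;
3. every rwff in it is atomic, negated atomic, or, up to substitution of labels, a subformula of a relational axiom or of an rwff in $\Delta\cup\{\varphi\}$.

It has the *subformula property* if it is a $\mathrm{Sub}(\Gamma,\varphi)$-derivation.

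**Lemma 9.** *Let $R$ be any set of patterns and let $\Sigma\supseteq\mathrm{Sub}(\Gamma,\varphi)$ be closed. Suppose that $\varphi$ has no normal $\Sigma$-derivation from $(\Gamma,\Delta)$ in $\mathcal N(Kl)+R$. Then there are a model avoiding $R$ over $\Sigma$ and an interpretation that make $\Gamma,\Delta$ true and $\varphi$ false.*

The proof is a saturation argument, given in Appendix A.2.

### 4.2 The subformula property

Removing detours does not by itself give the subformula property, since a pattern rule in a normal derivation may still use arbitrary formulas. The next theorem shows that such instances are unnecessary. The *$\Sigma$-type* of a point is the set of formulas of $\Sigma$ true at it.

**Theorem 10 (Transfer).** *Let $\Sigma$ be finite and closed, let $\mathcal M$ avoid $R_L$ over $\Sigma$, and let $S$ be a finite set of points of $\mathcal M$. Then there is an order embedding of $S$ into an $L$-model that preserves $\Sigma$-types.*

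The proof is in Appendix A.3. It divides $\mathcal M$ into finitely many blocks and refills them so as to validate $L$. For finitely axiomatizable $L$, any obstruction to such a refilling is witnessed by boundedly many types in boundedly many blocks, and hence by a pattern of bounded size.

**Theorem 11 (Normal form and subformula property).** *Let $L$ be any logic and suppose $\Gamma,\Delta\vdash_L\varphi$.*

1. *There is a normal derivation of $\varphi$ from $(\Gamma,\Delta)$ in $\mathcal N(L)$.*
2. *If $\Delta$ and $\varphi$ contain no quantifiers, there is such a derivation with the subformula property. In particular, for every $A\in L$, the lwff $x:A$ has a normal proof with the subformula property.*

*Proof.* Part 1 is proved together with Theorem 7 in Appendix A.4.

For part 2, we may assume that the context is finite. Put $\Sigma=\mathrm{Sub}(\Gamma,\varphi)$. If there is no normal $\Sigma$-derivation, Lemma 9 gives a countermodel that avoids $R_L$ over $\Sigma$. Apply Theorem 10 to the points named in $\Gamma,\Delta,\varphi$. The embedding preserves the truth values of the lwffs concerned and of quantifier-free rwffs. We obtain a countermodel that is an $L$-model, contrary to soundness. ∎

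**Remark 12.** The restriction in part 2 cannot be dropped for these systems. Let $L=Kl\oplus(\mathsf H(\mathsf Hp\supset p)\supset \mathsf Hp)$, and let $\rho$ say that the order is dense, with a first point and no last point. Substituting $\mathsf H\bot$ for $p$ shows that no $L$-model satisfies $\rho$. Hence $\rho\vdash_L\emptyset$.

However, tuples from $\{\bot\}$ realize the same patterns on the nonnegative rationals as on $\mathbb N$, and every model on $\mathbb N$ is an $L$-model. So a model of $\rho$ avoids $R_L$ over $\{\bot\}$. By Lemma 15 below, there is no $\{\bot\}$-derivation of $\emptyset$ from $\rho$.

## 5 A family of second-order classes of orders

The bound $m(\alpha)$ is very large, but familiar logics need very few rules. Consider the pattern $(1,\,10,\,\{01\},\,\{(1,1)\},\,\{(0,0)\})$. Its rule is
$$\frac{x_1:A\quad x_1<x_2\quad x_2:{\sim}A\quad[y:{\sim}A,\ y<z,\ z:A]\,\emptyset\quad[y:A,\ y\triangleright A]\,\emptyset\quad[y:{\sim}A,\ y\triangleleft{\sim}A]\,\emptyset}{\emptyset}.$$
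It says that $A$ does not define the lower half of a *gap*, that is, of a cut into two nonempty parts neither of which has an endpoint at the cut. Let $\mathit{gap}$ consist of this rule and its dual, in which $A$ and ${\sim}A$ are exchanged.

We combine $\mathit{gap}$ with the relational axioms of [19]. The axioms *first* and *final* assert endpoints, and *lser* and *rser* deny them. The axiom *dens* asserts density. The axioms *ldiscr* and *rdiscr* give an immediate predecessor, respectively successor, to every point that has an earlier, respectively later, point.

| Orders | Relational axioms |
|---|---|
| $\mathbb N$ | *ldiscr, rdiscr, first, rser* |
| $\mathbb Z$ | *ldiscr, rdiscr, lser, rser* |
| $\mathbb R$ | *dens, lser, rser* |
| finite orders | *ldiscr, rdiscr, first, final* |
| well-orders | *first, rdiscr* |
| Dedekind-complete orders | none |

**Theorem 13.** *Fix a row of the table and a finite context $(\Gamma,\Delta)$. For the last two rows, assume that $\Delta$ and $\varphi$ contain no quantifiers. Then $\varphi$ follows from $(\Gamma,\Delta)$ in all models on the indicated orders iff it has a normal derivation from $(\Gamma,\Delta)$, with the subformula property, in $\mathcal N(Kl)+\mathit{gap}$ extended by the indicated axioms.*

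Thus the first four rows allow the whole first-order relational language. The proof is in Appendix A.5.

## 6 The case of *LTL*

Add the operator $\mathsf X$, where $\mathsf XA$ holds at a point if $A$ holds at its immediate successor. Viganò and Volpe observe that the usual induction rule for $LTL$ obstructs normalization. We show that no other finite choice of first-order rules restores the subformula property.

A *$k$-letter principle* is a first-order sentence $\theta$ in $<$ and $k$ unary predicates. It is *valid* if it holds in $(\mathbb N,<)$ under every interpretation of the predicates. The instance $\theta(A_1,\dots,A_k)$ interprets them by the truth sets of $A_1,\dots,A_k$.

**Theorem 14.** *For every $k\ge1$ there are a formula $C_k$ of length $O(k)$, with operators $\mathsf G$ and $\mathsf X$, and a model $\mathcal M_k$ on $\mathbb N+\mathbb Z$ such that:*

1. *$C_k$ holds everywhere in every model on $\mathbb N$;*
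2. *$C_k$ fails at the first point of $\mathcal M_k$;*
3. *$\mathcal M_k$ satisfies every instance of a valid $k$-letter principle by subformulas of $C_k$ or their negations.*

The proof is in Appendix A.6.

Call a rule schema a *valid first-order rule* if the statement that it preserves truth is a valid principle about its schematic letters. Here hypothetical premises are read as implications, universally quantified over their fresh labels. This covers the rules of $\mathcal N(Kl)$, the rules for $\mathsf X$ and induction in [19], all pattern rules sound over $\mathbb N$, and all axiom schemata of $LTL$.

A finite set of such rules has a bound $k$ on its number of letters. By Theorem 14, a derivation that instantiates the letters only by subformulas of $C_k$ and their negations is sound in $\mathcal M_k$, so it cannot prove $x:C_k$. Hence *no finite system of valid first-order rules is complete for $LTL$ with the subformula property.*

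## 7 Conclusions

Analytic labeled calculi are available for first-order frame conditions through the work of Negri [11] and of Dyckhoff and Negri [6]. For linear time, Indrzejczak [7] and Baelde, Lick and Schmitz [1] give cut-free hypersequent calculi for $Kl$ and its serial and dense extensions. The latter authors also treat the ordinals [2], which is the closest precedent for Section 5. Their calculi come with optimal proof search, which we do not claim for ours. We know of no earlier analytic calculi covering all finitely axiomatizable extensions of $Kl$.

On the semantic side, the closest work is Wolter's analysis of these logics by canonical formulas and ordered sums of general frames [20]. Our use of sums and of forbidden configurations follows that tradition. The division into blocks is a form of filtration and bulldozing [16], and Lemma 18 is an instance of the composition method [17]. What we add is the uniform bound in Theorem 10, which allows finitely many rules to be instantiated by subformulas alone. Restrictions on axiom instances have been studied for other families of logics in [3, 5].

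Theorem 10 also gives a polynomial reduction of each finitely axiomatizable $L$ to $Kl$. A formula $A$ belongs to $L$ iff it follows in $Kl$ from the instances over $\mathrm{Sub}(A)$ of the formulas $\beta_\pi$, $\pi\in R_L$, of Appendix A.4. Together with [12], this recovers the coNP upper bound due to Litak and Wolter [8].

That induction blocks cut elimination in particular calculi for $LTL$ is well known; see, for example, [10]. Theorem 14 applies to every finite choice of valid first-order rules. Cyclic and history-annotated calculi [4, 9] lie outside its scope, since they compare contexts of unbounded size.

Our normal derivations are obtained semantically. We leave open whether proof transformations can produce the subformula property, and how far $m(\alpha)$ can be reduced.

## A Proofs

### A.1 Soundness

**Lemma 15.** *Let $\mathcal M$ avoid $R$ over $\Sigma$. A derivation in $\mathcal N(Kl)+R$ whose pattern rules use tuples from $\Sigma$ preserves truth in $\mathcal M$ under every interpretation.*

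*Proof.* We use induction on derivations, counting assumed rules among the assumptions. The rules of $\mathcal N(Kl)$ are handled as usual, and a true assumed rule never has all its premises true.

Suppose that the last step is the rule of $\pi$ at $\bar A$ and that all open assumptions are true. The premises of kind 1 show that $u$ occurs. If one of conditions 2–4 of Definition 4 failed, we could reinterpret the fresh labels so that all assumptions of the corresponding premise became true. Then $\emptyset$ would be true by induction. Hence $\bar A$ realizes $\pi$, a contradiction. ∎

### A.2 Normal derivations

*Proof of Lemma 9.* After renaming, we may assume that infinitely many labels do not occur in $\Gamma,\Delta,\varphi$. Call a derivation *good* if it is normal and satisfies conditions 1–3 of Definition 8 for the given $\Sigma,\Delta,\varphi$. We consider only formulas allowed by these conditions. A set $\Theta$ of formulas and assumed rules is *refutable* if there is a good derivation of $\emptyset$ from it.

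A *denial* of $\psi$ is a finite set defined as follows, where $y$ is always a new label.

- The denials of $x:\bot$ and of $\emptyset$ are empty.
- The denial of $x:p$ is $\{x:{\sim}p\}$, and that of any other atomic rwff $\rho$ is $\{\neg\rho\}$.
- A denial of $x:A\supset B$ consists of $x:A$ and a denial of $x:B$. Relational implications are treated likewise.
- A denial of $x:\mathsf GA$ consists of $x<y$ and a denial of $y:A$. For $\mathsf H$, use $y<x$.
- A denial of $\forall x.\rho$ is a denial of $\rho[y/x]$.

We use the following fact.

> (∗) If $\Theta$ together with a denial of $\psi$ is refutable, and the new labels of the denial do not occur in $\Theta$, then $\psi$ has a good derivation from $\Theta$.

This follows by induction on $\psi$. The atomic cases use $\mathit{uf}2$ and atomic reductio. Each other case uses the corresponding introduction rule.

By (∗), the set consisting of $\Gamma$, $\Delta$, the relational axioms and a denial of $\varphi$ is not refutable. We extend it to a nonrefutable set $\Theta^*$ with four properties.

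(a) For each implication of either sort in $\Theta^*$, the set contains its consequent or includes a denial of its antecedent.

(b) $\Theta^*$ is closed under $\mathsf GE$, $\mathsf HE$, $\forall E$ and atomic $\mathit{mon}$.

(c) Take any rule from $R$, any tuple from $\Sigma$ and any labels $x_1,\dots,x_j$. Then $\Theta^*$ includes a denial of a premise of kind 1, or includes all the dischargeable assumptions of some other premise, for some $y,z$.

(d) For each assumed rule in $\Theta^*$ and each label $v$, the set includes a denial of one of the premises of that rule at $v$.

Any single requirement can be met by adding finitely many items to a nonrefutable set $\Theta$, with new labels for witnesses. Indeed, suppose that every option gave a refutable set. In (c) and (d), fact (∗) and the rule in question would then refute $\Theta$. In (a) and (b), we would derive the added formula by the indicated rule, using (∗) for the minor premise in (a), and substitute this derivation for the corresponding assumption of a refutation. Fresh labels are renamed where necessary. The result is good, because the substituted derivation ends in an elimination or in atomic $\mathit{mon}$.

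There are countably many requirements. Visit each infinitely often, and let $\Theta^*$ be the union of the sets obtained. It is not refutable, since derivations are finite.

By reflexivity of equality and (b), the relation "$x=y$ is in $\Theta^*$" is an equivalence on labels that respects the atomic formulas of $\Theta^*$. Take its classes as points, and read $<$ and the valuation from those atomic formulas.

By simultaneous induction on $\psi$, every formula in $\Theta^*$ is true, and every formula with a denial included in $\Theta^*$ is false. The atomic cases follow from nonrefutability. The other cases follow from (a), (b) and the definition of denials. In particular, the order axioms are true, $\Gamma$ and $\Delta$ are true, and $\varphi$ is false. By (d), the assumed rules in $\Theta^*$ are true as well.

Finally, suppose that a tuple from $\Sigma$ realizes $\pi\in R$. Choose labels for an occurrence of $u$. All premises of kind 1 are then true, so (c) makes the dischargeable assumptions of another premise true. This contradicts one of conditions 2–4 of Definition 4. ∎

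### A.3 The transfer theorem

#### Blocks and replacement

Fix a finite closed set $\Sigma$; "type" means $\Sigma$-type. A type is *reflexive* if it contains $A$ whenever it contains $\mathsf GA$ or $\mathsf HA$. A nonempty convex set is *uniform* if its points have reflexive types and agree on all formulas of $\Sigma$ of the forms $\mathsf GA$ and $\mathsf HA$.

A color is *cofinal* in a nonempty colored order if every point has a strictly later point of that color. *Coinitial* is defined dually.

**Lemma 16.** *At most $|\Sigma|$ points of a model have nonreflexive types. The model has a partition into finitely many convex blocks, each a singleton or uniform, such that each cut between blocks is defined by a Boolean combination of two formulas of $\Sigma$.*

*Proof.* For $\mathsf GA\in\Sigma$, the truth sets of $\mathsf GA$ and $\mathsf GA\wedge A$ are final segments that differ in at most one point. Dually, $\mathsf HA$ gives two initial segments. Cut the model along all these segments. A point of nonreflexive type is the difference of one such pair, so it forms a block by itself. All other blocks are uniform. ∎

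**Lemma 17.** *Let $C$ be a uniform set in a model. Let $C'$ be a nonempty linear order colored by types occurring in $C$. Suppose that every type cofinal (coinitial) in $C$ is cofinal (coinitial) in $C'$. Replace $C$ by $C'$, interpreting the variables of $\Sigma$ on $C'$ according to the colors. Then the remaining old points keep their types, and each new point has its color as its type.*

*Proof.* Let $\tau(w)$ be the type asserted for $w$. For a new point $w$, choose $w^*\in C$ of type $\tau(w)$. For an old point put $w^*=w$. We show by induction that a formula of $\Sigma$ holds at $w$ iff it belongs to $\tau(w)$. The Boolean cases are immediate, and by symmetry it suffices to treat $\mathsf GA$.

Suppose $\mathsf GA\in\tau(w)$ and $w<v$. If both points are new, uniformity gives $A\in\tau(v)$. Otherwise $w^*<v^*$, and again $A\in\tau(v)$.

Suppose $\mathsf GA\notin\tau(w)$. In the old model, $A$ fails at some $v>w^*$. If $v$ can be chosen outside $C$, it is still a witness. Otherwise $v\in C$, the point $w$ does not lie after $C'$, and $A$ holds everywhere after $C$. By reflexivity $\mathsf GA$ fails at $v$, and hence throughout $C$. So each point of $C$ has a later point in $C$ where $A$ fails. As there are finitely many types, some type omitting $A$ is cofinal in $C$. It is cofinal in $C'$, which supplies a witness after $w$. ∎

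#### Flows and requirements

A *flow* is a strict linear order, possibly empty, with a Boolean algebra of *admissible* subsets closed under
$$\mathsf FQ=\{w:\exists v\in Q\ (w<v)\},\qquad \mathsf PQ=\{w:\exists v\in Q\ (v<w)\}.$$
A flow *refutes* a formula if the formula fails somewhere under a valuation in admissible sets, and *validates* it otherwise. The formulas validated by a flow form a logic. The sets defined by formulas in an $L$-model form a flow validating $L$.

The sum $X+Y$ is the ordered sum, in which a set is admissible if its trace on each summand is admissible. The sums $E\cdot i$, $E\cdot\omega$ and $E\cdot\omega^*$ of copies of $E$ are defined in the same way, and are flows. A finite partition of a flow into convex admissible sets presents it as the sum of its restrictions to them. We identify isomorphic flows, write $\mathbf 1$ for the one-point flow and $\mathcal U$ for the class of all flows, and add classes elementwise.

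A *coloring* of a flow has finitely many colors and admissible color classes. When Lemma 17 is used to replace a summand by a colored flow, the resulting valuation is admissible if it is so on the other summands. Variables outside $\Sigma$ are taken to be false.

A *requirement* is a triple $r=(T^-,u,T^+)$, where $T^\pm$ are finite sets of colors and $u$ is a nonempty word. Let $\mathrm{Fill}(r)$ be the class of flows with a coloring in which $u$ occurs, all colors in $T^-$ are coinitial, and all colors in $T^+$ are cofinal. An injective renaming of the colors of $r$ does not change this class.

List the elements of $T^-$, then the letters of $u$, then the elements of $T^+$. The entries of this list are the *marks* of $r$; different marks may have the same color. A *subrequirement* keeps some of the marks, including at least one from $u$.

#### Comparing flows

For Lemmas 18–21, fix $\alpha$ and take types with respect to $\mathrm{Sub}(\alpha)$. Put
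$$n=|\mathrm{Sub}(\alpha)|,\qquad\kappa=2^n,\qquad\sigma=2^{2^{3n}},\qquad b=1+2\kappa+(\sigma+1)\kappa(\kappa+2)^{\sigma+1},$$
$$d_0=0,\qquad d_{h+1}=(\sigma+1)(d_h+2),\qquad d=d_{2^\sigma},\qquad m(\alpha)=(2n+1)\,d\,(b+4).$$

Write $X\sqsubseteq Y$ if, for all flows $U,V$, whenever $U+X+V$ refutes $\alpha$ so does $U+Y+V$. This preorder is compatible with sums. Let $\approx$ be the associated equivalence.

**Lemma 18.** *The relation $\approx$ has at most $\sigma$ classes.*

*Proof.* Given $\Lambda^-,\Lambda^+\subseteq\mathrm{Sub}(\alpha)$ and an admissible valuation on $X$, define *relative truth* by the usual clauses, except that $\mathsf GA$ also requires $A\notin\Lambda^+$ and $\mathsf HA$ also requires $A\notin\Lambda^-$. Let $\Xi$ be the set of subformulas that are relatively false somewhere in $X$. The *behavior* of $X$ is the set of all triples $(\Lambda^-,\Xi,\Lambda^+)$ obtained in this way. There are at most $\sigma$ behaviors.

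Given an admissible valuation on $U+X+V$, let $\Lambda^-,\Xi,\Lambda^+$ be the sets of subformulas that fail somewhere in the three summands. Truth on $X$ is then relative truth. If $Y$ has the same behavior as $X$, replace $X$ by $Y$ with a valuation giving the same triple. By induction on subformulas, truth on $U$ and $V$ is unchanged and truth on $Y$ is relative truth. In both models, $\alpha$ fails somewhere iff $\alpha\in\Lambda^-\cup\Xi\cup\Lambda^+$. Hence equal behaviors imply $X\approx Y$. ∎

For classes of flows, write $\mathcal K\preceq\mathcal K'$ if for every $Y\in\mathcal K$ there is $X\in\mathcal K'$ with $X\sqsubseteq Y$. This preorder contains inclusion and is compatible with sums. If $\mathcal K\preceq\mathcal K'$ and some member of $\mathcal K$ validates $\alpha$, then so does some member of $\mathcal K'$.

The relation $\preceq$ is inclusion between upward closures under $\sqsubseteq$. By Lemma 18, it therefore has at most $2^\sigma$ equivalence classes, and its strict chains have at most $\sigma+1$ members.

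Call $\mathcal K$ *absorbing* if $\mathcal K+\mathcal U+\mathcal K\preceq\mathcal K$.

**Lemma 19.** *A finite sum of at least $n+1$ classes, each of the form $\{\mathbf 1\}$ or $\mathrm{Fill}(r)$, is absorbing.*

*Proof.* If $\mathcal K$ is absorbing, so is $\mathcal A+\mathcal K+\mathcal B$, since $\mathcal B+\mathcal U+\mathcal A\subseteq\mathcal U$. Also, $\mathrm{Fill}(r)+\mathcal U+\mathrm{Fill}(r)\subseteq\mathrm{Fill}(r)$. It remains to show $e\sqsubseteq e+Y+e$ for every $Y$, where $e=\mathbf 1\cdot(n+1)$.

Take a model refuting $\alpha$ on $U+e+V$. By Lemma 16, some point $w$ of $e$ has a reflexive type. Write $e=e_1+\{w\}+e_2$. By Lemma 17, we may replace $\{w\}$ by $\mathbf 1+e_2+Y+e_1+\mathbf 1$, colored throughout by the type of $w$. This refutes $\alpha$ on $U+e+Y+e+V$. ∎

The next two lemmas bound the number of blocks that matter and the amount of information needed about each.

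**Lemma 20.** *Let $\mathcal K_1,\dots,\mathcal K_\ell$ be absorbing. One can replace all but at most $d$ of them by $\mathcal U$ so that the resulting sum is $\preceq\mathcal K_1+\dots+\mathcal K_\ell$.*

*Proof.* We show by induction on $h$ that $d_h$ terms suffice when the $\mathcal K_i$ lie in at most $h$ equivalence classes. For $h=0$ the sequence is empty.

For the step from $h$ to $h+1$, let $1=i_0<\dots<i_q$ be the positions of the terms equivalent to $\mathcal K_1$. Put $\mathcal P_a=\mathcal K_1+\dots+\mathcal K_{i_a}$. For $a<a'$, absorption gives
$$\mathcal P_{a'}\subseteq\mathcal P_a+\mathcal U+\mathcal K_{i_{a'}}\preceq\mathcal P_a.\tag{1}$$
Hence $\{0,\dots,q\}$ splits into at most $\sigma+1$ intervals, on each of which $\mathcal P_a$ is constant up to equivalence.

For each such interval $[a,a']$, keep the terms at $i_a$ and $i_{a'}$, and replace all terms between them by $\mathcal U$. The remaining positions form at most $\sigma+1$ stretches, lying between successive intervals or after $i_q$. These stretches contain no term equivalent to $\mathcal K_1$, so the induction hypothesis applies to each. In total we keep at most $(\sigma+1)(d_h+2)$ terms.

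Proceeding from left to right, the new prefix at the end of each interval or stretch is $\preceq$ the old prefix. Across an interval this follows from (1) and $\mathcal P_a\preceq\mathcal P_{a'}$. Across a stretch it follows from the induction hypothesis. ∎

**Lemma 21.** *Every requirement $r$ has a subrequirement $r'$ with at most $b$ marks such that $\mathrm{Fill}(r')\preceq\mathrm{Fill}(r)$.*

*Proof.* **Prime flows.** Call a nonempty flow *prime* if it is not a sum of two nonempty flows. Call a prime flow with more than one point a *cluster*.

Let $W$ be the domain of a cluster. The set $\mathsf FW$ is a nonempty admissible initial segment, so $\mathsf FW=W$. Dually $\mathsf PW=W$, and thus there are no endpoints. It follows in the same way that $\mathsf FQ=\mathsf PQ=W$ for every nonempty admissible $Q$. So in a coloring of a cluster, every color used is cofinal and coinitial, and every word in these colors occurs.

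The *capacity* of a cluster is the supremum of the numbers of colors used by its colorings. Let $\Omega$ be $\mathbb Z$ with its periodic subsets. It is a cluster of infinite capacity.

If a cluster $Y$ has capacity at least $\kappa$, then $\Omega\sqsubseteq Y$. Indeed, in a model on $U+\Omega+V$, the trace of each block on $\Omega$ is periodic and convex. So $\Omega$ lies in one block and is uniform. It carries at most $\kappa$ types, and Lemma 17 lets us replace it by $Y$ colored with all of them.

**Placements.** Let $X$ be a sum of $j$ primes. Its *shape* is $(c_1,\dots,c_j)$, where $c_i=\bullet$ if the $i$th summand is a point, and $c_i$ is its capacity otherwise. A set of marks *fits* position $i$ if:

- it contains no mark from $T^-$ unless $i=1$, and none from $T^+$ unless $i=j$;
- when $c_i=\bullet$, it is empty or consists of one mark from $u$;
- when $c_i\ne\bullet$, it has at most $c_i$ colors.

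A *placement* is a nondecreasing map $f$ from the marks to $\{1,\dots,j\}$ such that each $f^{-1}(i)$ fits $i$. Then $X\in\mathrm{Fill}(r)$ iff $r$ has a placement in the shape of $X$. For one direction, send the marks to the summands that witness them. For the other, color each summand with the colors of its marks, or with an arbitrary color if it has none.

Call a shape *small* if $j\le\sigma+1$ and all $c_i\in\{\bullet,1,\dots,\kappa-1,\infty\}$. There are at most $(\kappa+2)^{\sigma+1}$ small shapes. In a small shape, a set that does not fit $i$ has a subset of at most $\kappa$ marks that does not fit $i$.

Suppose that $r$ has no placement in a given small shape. For $i=1,\dots,j$, remove the longest initial stretch of the remaining marks that fits $i$. Some mark remains after every step; let $\mu_i$ be the first one after step $i$. The $i$th stretch together with $\mu_i$ does not fit $i$. Choose a subset $O_i$ of it, with at most $\kappa$ marks, that does not fit $i$. Its last mark is $\mu_i$, and for $i>1$ none of its marks precedes $\mu_{i-1}$.

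No subrequirement containing $O_1\cup\dots\cup O_j$ has a placement $f$ in this shape. To see this, we show $f(\mu_i)>i$ by induction. All marks of $O_i$ have value at least $i$, and they cannot all have value $i$. So the last one has a greater value. For $i=j$ this is impossible.

**Choice of $r'$.** For each small shape in which $r$ has no placement, keep the marks just found. Also keep one mark from $u$, and $\min(\kappa,|T^\pm|)$ marks from each of $T^\pm$. This gives at most $b$ marks. Let $X\in\mathrm{Fill}(r')$. We find $X'\in\mathrm{Fill}(r)$ with $X'\sqsubseteq X$.

**Case 1: $X$ is not a sum of $\sigma+2$ nonempty flows.** A decomposition with the greatest number of nonempty summands consists of at most $\sigma+1$ primes. Replace each cluster of capacity at least $\kappa$ by $\Omega$. This gives $X'\sqsubseteq X$ of small shape. Raising capacities preserves placements, so $r'$ has a placement in that shape. By the choice of $r'$, so does $r$. Hence $X'\in\mathrm{Fill}(r)$.

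**Case 2: $X$ is a sum of $\sigma+2$ nonempty flows.** Two of its $\sigma+1$ nonempty proper prefixes are equivalent under $\approx$. Thus $X=Y_-+E+Y_+$, with all three parts nonempty and $Y_-+E\approx Y_-$. Therefore
$$Y_-+E\cdot i+Y_+\approx X\qquad(i\ge0).\tag{2}$$

Put $Y'_+=Y_+$ if $|T^+|\le\kappa$, and $Y'_+=E\cdot\omega$ otherwise. Define $Y'_-$ dually, using $E\cdot\omega^*$, and let
$$X'=Y'_-+E\cdot|u|+Y'_+ .$$

We first check $X'\in\mathrm{Fill}(r)$. Color the middle copies by the successive letters of $u$. If $|T^+|\le\kappa$, then $r'$ contains all of $T^+$, and we keep on $Y_+$ the coloring that witnesses $X\in\mathrm{Fill}(r')$. Otherwise we color the copies in $E\cdot\omega$ cyclically by $T^+$. The left end is symmetric.

Now suppose that $\alpha$ fails at a point $w$ of a model on $U+X'+V$, and that $|T^+|>\kappa$. There are finitely many blocks, so some tail $C$ of $E\cdot\omega$, consisting of whole copies, omits $w$ and lies in one block. Thus $C$ is uniform.

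Since $r'$ contains at least $\kappa$ colors from $T^+$, the flow $Y_+$ has a coloring with $\kappa$ cofinal colors. By merging colors, we can color $Y_+$ by exactly the types occurring in $C$, with all of them cofinal. Replace $C$ by $E+Y_+$, coloring $E$ like the first copy in $C$. This retains the coinitial and the cofinal types, so by Lemma 17 the formula $\alpha$ still fails at $w$.

Treat the left end in the same way if $|T^-|>\kappa$. In all cases we arrive at a refutation of $\alpha$ on $U+Y_-+E\cdot i+Y_++V$ for some $i$. By (2), $U+X+V$ refutes $\alpha$. Hence $X'\sqsubseteq X$. ∎

#### Proof of Theorem 10

Types now refer to the set $\Sigma$ of the theorem. Let $B_1<\dots<B_\ell$ be the blocks of $\mathcal M$, and enlarge $S$ so that it meets each of them.

If $B_i$ is a singleton, put $\mathcal K_i=\{\mathbf 1\}$. Otherwise put $\mathcal K_i=\mathrm{Fill}(r_i)$, where $r_i$ consists of the types coinitial in $B_i$, the word of types of $S\cap B_i$, and the types cofinal in $B_i$.

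It suffices to find a flow $X_1+\dots+X_\ell$ validating $L$, with $X_i\in\mathcal K_i$. Given such a flow, color each $X_i$ that belongs to a nonsingleton block according to $r_i$, changing any extraneous colors to a type occurring in $B_i$. Replace these blocks one at a time by Lemma 17. The resulting valuation is admissible, so we obtain an $L$-model. The singleton blocks and the occurrences of the words give the embedding of $S$.

**Reducing the data.** Suppose first that $L=Kl\oplus\alpha$. If $\ell\le n$, select all blocks. Otherwise divide the blocks into consecutive groups, each with between $n+1$ and $2n+1$ members. By Lemma 19, the sum of the classes in each group is absorbing. Apply Lemma 20 to these sums, and select the blocks of the groups that are kept. In either case, at most $(2n+1)d$ blocks are selected.

For each selected nonsingleton block choose $r'_i$ by Lemma 21, and put $\mathcal K'_i=\mathrm{Fill}(r'_i)$. Put $\mathcal K'_i=\{\mathbf 1\}$ for selected singletons and $\mathcal K'_i=\mathcal U$ for unselected blocks. Then
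$$\mathcal K'_1+\dots+\mathcal K'_\ell\preceq\mathcal K_1+\dots+\mathcal K_\ell .$$

If $L$ is not finitely axiomatizable, select all blocks and take $r'_i=r_i$, so that the two sums are equal. In both cases it now suffices to find a flow validating $L$ in $\mathcal K'_1+\dots+\mathcal K'_\ell$.

**The pattern.** Choose a tuple $\bar A$ from $\Sigma$ that contains $\bot$ and, for each selected block, the following formulas:

- at most four formulas defining its boundaries, as in Lemma 16;
- if it is not a singleton, formulas separating the distinct types in $r'_i$.

To separate $c$ distinct types, $c-1$ formulas suffice. Color $\mathcal M$ by $\bar A$, so that each type determines a color.

Form a word $u$ by going through the selected blocks in order. A singleton contributes its color, and any other block contributes the colors of the word in $r'_i$. Let $N$ consist of all words of length 1 or 2 that do not occur in $\mathcal M$. Let $D^+$ and $D^-$ consist of all pairs for which conditions 3 and 4 of Definition 4, respectively, hold in $\mathcal M$.

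The tuple $\bar A$ realizes the resulting pattern $\pi$. In the finitely axiomatizable case, $\pi$ has size at most $(2n+1)d(b+4)=m(\alpha)$. Since $\mathcal M$ avoids $R_L$ over $\Sigma$, the pattern $\pi$ is not $L$-forbidden. So some tuple realizes it in an $L$-model $\mathcal M'$.

**Reading off the flow.** Let $C_1<\dots<C_q$ be the selected blocks together with the unions of the maximal runs of unselected blocks. Each cut between them is a boundary of a selected block. Hence the sets $Q_j$ of colors occurring in $C_j$ are pairwise disjoint.

Let $C'_j$ be the definable set of points of $\mathcal M'$ whose color is in $Q_j$. The one-letter words in $N$ ensure that these sets cover $\mathcal M'$. The two-letter words ensure that $C'_j$ lies before $C'_{j'}$ when $j<j'$. The flow of definable sets of $\mathcal M'$ is therefore the sum of its restrictions to the $C'_j$. There are three cases.

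- If $C_j$ is a selected singleton of color $t$, then $t$ appears in $u$ and $tt\in N$. So $C'_j$ is a singleton.
- If $C_j$ is a selected nonsingleton block $B_i$, its part of $u$ occurs in $C'_j$. If $t$ is a color cofinal in $B_i$, then $(s,t)\in D^+$ for all $s\in Q_j$, so $t$ is cofinal in $C'_j$. The same holds for coinitial colors. Distinct types of $r'_i$ have distinct colors, so the restriction to $C'_j$ belongs to $\mathrm{Fill}(r'_i)$.
- If $C_j$ is an unselected run, the restriction belongs to $\mathcal U=\mathcal U+\dots+\mathcal U$.

Thus the flow of $\mathcal M'$, which validates $L$, belongs to $\mathcal K'_1+\dots+\mathcal K'_\ell$. ∎

### A.4 Completeness

*Proof of Theorems 7 and 11(1).* Every $L$-model avoids $R_L$ over the set of all formulas, so Lemma 15 gives soundness.

Suppose that $\varphi$ has no normal derivation from $(\Gamma,\Delta)$. Apply Lemma 9 with $\Sigma$ the set of all formulas. The resulting countermodel is an $L$-model. For if some $A\in L$ failed at a point $w$, Theorem 10 applied to $\mathrm{Sub}(A)$ and $\{w\}$ would make $A$ fail in an $L$-model. Thus every semantic consequence has a normal derivation. This proves Theorems 7(1) and 11(1), and one direction of Theorem 7(2).

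For the other direction, write $\mathsf EB$ for $\mathsf PB\vee B\vee\mathsf FB$. For a color $t$, let $\chi_t$ be the corresponding conjunction of literals in $p_1,\dots,p_k$. For a nonempty word $v$, put $\chi_{tv}=\chi_t\wedge\mathsf F\chi_v$. Let $\beta_\pi$ be the negation of
$$\mathsf E\chi_u\wedge\bigwedge_{v\in N}{\sim}\mathsf E\chi_v\wedge\bigwedge_{(s,t)\in D^+}{\sim}\mathsf E(\chi_s\wedge{\sim}\mathsf F\chi_t)\wedge\bigwedge_{(s,t)\in D^-}{\sim}\mathsf E(\chi_s\wedge{\sim}\mathsf P\chi_t).$$
At any point of a model, $\beta_\pi(\bar A)$ holds iff $\bar A$ does not realize $\pi$. For finite $R$, the models avoiding $R$ over all formulas are therefore exactly the models of $Kl\oplus\bigwedge_{\pi\in R}\beta_\pi$. By Lemmas 9 and 15, this is the logic proved by $\mathcal N(Kl)+R$. ∎

### A.5 The systems of Section 5

*Proof of Theorem 13.* The orders in the table have no gaps and satisfy the listed axioms, so the systems are sound.

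Suppose that there is no derivation of the required kind. Apply Lemma 9 with $\Sigma=\mathrm{Sub}(\Gamma,\varphi)$, adding the listed axioms to $\Delta$. We obtain a countermodel $\mathcal M$ that satisfies those axioms and avoids the two gap patterns over $\Sigma$.

No cut between blocks is a gap. For cuts defined by $\mathsf GA$ or $\mathsf HA$, this is immediate. The cut defined by $\mathsf GA\wedge A$ either equals that of $\mathsf GA$ or has a last point on its left. The case of $\mathsf HA\wedge A$ is dual.

Mark the points named in $\Gamma,\Delta,\varphi$, all endpoints of blocks, and at least one point in each block. Using Lemma 17, replace each nonsingleton block by the sum of:

- a copy of $\omega^*$ colored cyclically by its coinitial types, if it has no first point;
- the finite chain of its marked points;
- a copy of $\omega$ colored cyclically by its cofinal types, if it has no last point.

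Each new block has endpoints exactly where the old one did. So the new order has no gaps, and all quantifier-free rwffs about marked points are preserved. This settles the Dedekind-complete case.

Under *first* and *rdiscr*, every block has a first point. For a block other than the first, use *rdiscr* if the preceding block has a last point, and the absence of a gap otherwise. The new order is then a well-order.

Under both discreteness axioms, each cut between blocks has endpoints on both sides. The new order is finite, $\mathbb N$ or $\mathbb Z$, according to the remaining axioms. Let $q$ bound the quantifier ranks in $\Delta$ and $\varphi$. Between consecutive marked points of a block, insert as many points as there were originally, up to a maximum of $2^q$, and give them any type of that block. The standard Ehrenfeucht–Fraïssé argument for discrete orders [14] shows that rwffs of rank at most $q$ about marked points are preserved.

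For $\mathbb R$, replace each nonsingleton block by a real interval with endpoints exactly where the block has them. Embed the three-part colored order above into this interval, preserving endpoints and making its infinite ends unbounded in the interval. Give all other points one fixed type of the block. Lemma 17 again applies. By density and the absence of gaps, exactly one side of each cut between blocks has an endpoint. The whole order has no endpoints, so it is isomorphic to $\mathbb R$. Quantifier elimination for dense orders without endpoints shows that all rwffs about marked points are preserved. ∎

### A.6 The lower bound for *LTL*

Write $\equiv_q$ for first-order equivalence up to quantifier rank $q$ of linear orders colored by a fixed finite alphabet. We use three standard facts about Ehrenfeucht–Fraïssé games (see [14]):

- $\equiv_q$ has finitely many classes;
- it is preserved by arbitrary ordered sums;
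- $w\cdot i\equiv_q w\cdot\omega+w\cdot\omega^*$ for every nonempty finite word $w$ and every $i\ge2^q$.

Call a word of order type $\omega$ or $\omega^*$ *rich* if every finite word appears in it infinitely often as a contiguous factor.

**Lemma 22.** *Let $v=v_0+v_1+v_2$, where the summands have order types $\omega,\omega^*,\omega$ and $v_0,v_1$ are rich. Then $v$ satisfies every first-order sentence that is true in all $\omega$-words.*

*Proof.* Fix $q\ge1$. The finite words modulo $\equiv_q$ form a finite monoid $M$, whose subgroups are trivial by the third fact. The minimal ideal of a finite monoid contains an idempotent $e$, and $eMe$ is a group. Hence $eMe=\{e\}$. The nonempty words form an ideal, so $e$ is represented by a nonempty word $w$. We have $wzw\equiv_q w$ for every finite word $z$.

By richness, we can write
$$v_0=z_0\,w\,(wz_1w)(wz_2w)\cdots\equiv_q z_0+w\cdot\omega .$$
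Symmetrically, $v_1\equiv_q w\cdot\omega^*+z'_0$ for a finite word $z'_0$. Thus $v$ is $\equiv_q$-equivalent to the $\omega$-word $z_0+w\cdot2^q+z'_0+v_2$. Since $q$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 14.* Put $n=k+1$. We use variables $p_1,\dots,p_n,c_1,\dots,c_n,a,a'$, and let $c_0$ stand for $c_n$. Let $C_k$ be the negation of the conjunction of
$$\mathsf G\big((c_{i-1}\leftrightarrow c_i)\leftrightarrow(p_i\leftrightarrow\mathsf Xp_i)\big),\qquad \mathsf G(a\supset{\sim}p_i)\qquad(1\le i\le n),$$
$$\mathsf G(a'\supset p_1),\qquad\mathsf G(a'\supset{\sim}p_i)\quad(2\le i\le n),\qquad\mathsf Fa,\qquad\mathsf Fa'.$$

Read truth values modulo 2, and put $\delta_i=p_i+\mathsf Xp_i$. The first family says that $\delta_i=c_{i-1}+c_i$ at all later points. Summing gives $\sum_i\delta_i=0$. Over $\mathbb N$, the parity of $(p_1,\dots,p_n)$ is therefore constant on all later points. But it is even at an $a$-point and odd at an $a'$-point. This proves part 1.

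Define $\mathcal M_k$ on $\mathbb N+\mathbb Z$ as follows. On $\mathbb N$, the vectors $(p_1,\dots,p_n)$ form a rich word over the vectors of even parity. On $\mathbb Z$ they have odd parity, and the negative half is rich over the odd vectors. Make $a$ true at exactly one positive point of $\mathbb N$ that carries the zero vector. Make $a'$ true at exactly one point of $\mathbb Z$ that carries $(1,0,\dots,0)$. Finally, put $c_i=\sum_{h\le i}\delta_h$.

A point and its successor have the same parity, so $c_n=0$ everywhere. The bodies of all the displayed $\mathsf G$-formulas hold everywhere, and $\mathsf Fa$ and $\mathsf Fa'$ hold at the first point. This proves part 2.

For part 3, negations can be absorbed into the principle, so let $A_1,\dots,A_k$ be subformulas of $C_k$. A subformula lying inside the scope of a $\mathsf G$ mentions at most one of $p_1,\dots,p_n$. Every other subformula is a Boolean combination of $\mathsf G{\sim}a$, $\mathsf G{\sim}a'$ and formulas true everywhere. Since $n>k$, there is a $j$ such that $p_j$ occurs in none of the $A_i$ of the first kind.

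Let $v$ be the word on $\mathbb N+\mathbb Z$ formed by the values of $(p_h)_{h\ne j}$. Deleting coordinate $j$ maps each parity class bijectively onto $\{0,1\}^{n-1}$. So Lemma 22 applies to $v$. Each $c_i$ is first-order definable in $v$, because
$$c_i=\sum_{h\le i}\delta_h\quad(i<j),\qquad c_i=\sum_{h>i}\delta_h\quad(i\ge j).$$
Hence the truth sets of $A_1,\dots,A_k$ are first-order definable in $v$, with the $a$-point and the $a'$-point as parameters.

Substitute these definitions into a valid $k$-letter principle $\theta$, and quantify the two parameters universally. The resulting sentence holds in every $\omega$-word, since $\theta$ holds on $\mathbb N$ for arbitrary sets. By Lemma 22 it holds in $v$. Thus $\mathcal M_k$ satisfies $\theta(A_1,\dots,A_k)$. ∎
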